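# A Short Proof of the Convergence Guarantees for Regression Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression Descent (RD) trains a model by solving a ridge regression in the row space of its Jacobian at each step. Singh et al. (2026) state a descent property for RD and derive from it an $O(1/k)$ convergence rate. We give a short, self-contained proof of both results. Because the step lies in the row space, the Cauchy–Schwarz inequality shows that its Taylor remainder is shorter than its linear term. Descent then follows by expanding two squares. The proof uses no auxiliary lemma, surrogate objective or asymptotic estimate. It works under weaker hypotheses and removes the condition number and the alignment constant $\alpha$ from the rate. The printed statements of Singh et al. invert a factor $\alpha^2$ obtained in their own proof. We show that the inverted bounds are false for small $\alpha$, and we prove the corrected bounds for every $\alpha$, with better constants.

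## 1 INTRODUCTION

A method that linearizes a model makes progress only if the linearization error is smaller than the predicted gain. For the squared loss this comparison is awkward. The gain is quadratic in the step, while the squared Taylor remainder is quartic. Existing analyses either estimate these terms separately and compare their orders, or pass through a surrogate objective that bounds the loss from above.

For Regression Descent (Singh et al., 2026), neither detour is needed. The step has the form $\beta=D^\top\gamma$, where $D$ is the Jacobian, so

$$\|\beta\|^2=\langle\gamma,D\beta\rangle\le\|\gamma\|\,\|D\beta\|. \tag{1}$$

The Taylor remainder is at most a constant times $\|\beta\|^2$, and regularization keeps $\gamma$ small. By (1), the remainder is shorter than $D\beta$. The exact formula for the decrease of the loss already contains the term $+\|D\beta\|^2$, which therefore absorbs the quartic term.

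This paper makes three contributions:

1. We prove the descent property from one identity and two applications of Cauchy–Schwarz, for every sample size.
2. We obtain the $O(1/k)$ rate with no factor involving the conditioning of the Gram matrix or the alignment of the residual.
3. We identify an inverted factor in the printed statements and show by an example that it must be corrected.

## 2 RELATED WORK

The full-batch RD step is the step of Levenberg (1944) and Marquardt (1963), written with the Gram matrix as in Cai et al. (2019). A global rate of the present order for such methods goes back at least to Ueda and Yamashita (2010). Our contribution is the argument, and the order of the rate is not new.

Singh et al. (2026) split the change in loss into terms of degree two, three and four in the residual. They bound these terms with four spectral lemmas and compare them for large $n$ and small residuals. We keep their Taylor bound and their formula for the linearized residual (their Equations 31 and 58), and rederive both below.

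Shorter routes can be extracted from the nonlinear least-squares literature. Nesterov (2007) bounds the unsquared residual norm by a nonsmooth convex model. His method of three squares replaces that model by a quadratic one, using the arithmetic–geometric mean inequality; see Yudin and Gasnikov (2026, Lemmas 2, 3 and 5). To apply either model to RD, one matches its parameter to the given regularization, identifies the step as its minimizer, bounds the model decrease, and converts from the norm to its square.

The closest result is that of Marumo et al. (2022, Lemma 3.1), which builds on their majorization lemma (Marumo et al., 2023, Lemma 1). For exact steps, in the notation below, it gives a decrease of $\frac12c_k\|\beta_k\|^2$ when $c_k\ge L_g\|R_k\|/\sqrt n$. Their proof first obtains a model decrease from strong convexity. It then bounds the linearized residual by the arithmetic–geometric mean inequality. Finally, it uses the model decrease a second time to create a negative quartic term that absorbs the squared remainder. Inequality (1) replaces this whole chain and also halves the regularization needed for descent (Remark 2). Their lemma covers constraints and inexact steps, which we do not consider.

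The remaining steps of our proof, comparing the step with the gradient and telescoping, are standard. Bounding the remainder by a fraction of the first-order change is familiar in inverse problems as the tangential cone condition (Hanke et al., 1995). There it is a hypothesis, whereas here it follows from (1) along the step taken.

## 3 REGRESSION DESCENT

### 3.1 Preliminary

**Definition 1 (Regression Problem and RD Update).** Fix inputs $x^{(1)},\dots,x^{(n)}$, responses $Y\in\mathbb R^n$, and a real-valued model $g(x,\theta)$ that is differentiable in $\theta\in\mathbb R^p$. Write $g(\theta)=(g(x^{(i)},\theta))_{i\le n}$ and

$$L_n(\theta)=\frac1{2n}\|Y-g(\theta)\|^2 .$$

At the iterate $\theta_k$, let $R_k=Y-g(\theta_k)$, let $D_k\in\mathbb R^{n\times p}$ be the Jacobian of $g$, and let $K_k=D_kD_k^\top$. Given $c_k>0$, RD sets

$$\gamma_k=(K_k+nc_kI)^{-1}R_k,\qquad \beta_k=D_k^\top\gamma_k,\qquad \theta_{k+1}=\theta_k+\beta_k. \tag{2}$$

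Norms are Euclidean, and $\nabla L_n(\theta_k)=-D_k^\top R_k/n$. We write $P_k$ for the orthogonal projector onto the range of $K_k$. The largest and the smallest positive eigenvalues of $K_k$ are $\lambda_{\max}(K_k)$ and $\lambda^+_{\min}(K_k)$, and their ratio is $\kappa(K_k)\ge1$.

## 4 CONVERGENCE ANALYSIS

We first recall the hypotheses of Singh et al. (2026).

**Assumption 1 (Smoothness and Regularity).** For all $i$ and $k$:

1. The map $\theta\mapsto\nabla_\theta g(x^{(i)},\theta)$ is $L_g$-Lipschitz.
2. $0<\lambda^*_{\min}\le\lambda^+_{\min}(K_k)\le\lambda_{\max}(K_k)\le\lambda^*_{\max}<\infty$.
3. $\|P_kR_k\|\ge\alpha\|R_k\|$, for a fixed $\alpha\in(0,1]$.
4. $0<c_{\min}\le c_k\le c_{\max}<\infty$.

They also assume that $\|R_k\|/\sqrt n$ is bounded and that

$$c_k\ge 2L_g\,\kappa(K_k)\frac{\|R_k\|}{\alpha^2\sqrt n},\qquad nc_k\gg\lambda_{\max}(K_k). \tag{3}$$

In place of these additional conditions we need only

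$$c_k\ge 2L_g\frac{\|R_k\|}{\sqrt n},\qquad nc_k\ge2\lambda_{\max}(K_k). \tag{4}$$

The first condition is weaker because $\kappa(K_k)/\alpha^2\ge1$. The second asks only that "$\gg$" mean a factor of at least two. Remark 1 shows that even a factor of one suffices for the original constants.

**Theorem 1 (Descent Property).** Suppose that Assumption 1.1 holds and that (4) holds at step $k$. Then

$$L_n(\theta_{k+1})-L_n(\theta_k)\le-\frac{\|\nabla L_n(\theta_k)\|^2}{3c_k}. \tag{5}$$

If Assumptions 1.2 and 1.3 also hold, then

$$L_n(\theta_{k+1})-L_n(\theta_k)\le-\frac{\alpha^2\lambda^+_{\min}(K_k)}{3n^2c_k}\|R_k\|^2. \tag{6}$$

**Theorem 2 (Global Convergence Rate).** Suppose that Assumption 1.1 holds, that $L_n\ge L_n^*$, and that (4) and $c_k\le c_{\max}$ hold at every step. Then, for every $T\ge1$,

$$\min_{0\le k<T}\|\nabla L_n(\theta_k)\|^2\le\frac{3c_{\max}\big(L_n(\theta_0)-L_n^*\big)}{T}. \tag{7}$$

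Both proofs appear in the APPENDIX.

### 4.1 Comparison with the Original Statements

Put $\kappa^*=\lambda^*_{\max}/\lambda^*_{\min}$. The bounds of Singh et al. have the form

$$L_n(\theta_{k+1})-L_n(\theta_k)\le-\,a\,\frac{\lambda^+_{\min}(K_k)}{4n^2c_k}\|R_k\|^2, \tag{8}$$

$$\min_{0\le k<T}\|\nabla L_n(\theta_k)\|^2\le\frac{4c_{\max}\kappa^*\big(L_n(\theta_0)-L_n^*\big)}{a\,T}. \tag{9}$$

Their proof of the descent property ends with $a=\alpha^2$ (their Equation 45). Their statement of it has $a=\alpha^{-2}$ (Equation 28), and this inverted factor is carried into their rate (Equation 29).

Theorems 1 and 2 imply (8) and (9) with $a=\alpha^2$ for every $\alpha\in(0,1]$. They also imply the printed version of (8) when $\alpha^4\ge3/4$, and the printed version of (9) when $\alpha^2\kappa^*\ge3/4$. This includes Jacobians of full row rank, for which one may take $\alpha=1$. In general, however, the printed versions are false.

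**Proposition 1 (Necessity of the Correction).** Let $0<\alpha\le e^{-3}$, and let $N\ge12/\alpha^2$ be an integer. There is a run of RD with bounded residuals that satisfies Assumption 1 and (3), with $nc_k/\lambda_{\max}(K_k)=N$, and violates both (8) and (9) for $a=\alpha^{-2}$. In this run, $\alpha$ is the largest constant for which Assumption 1.3 holds. One may take $n$ arbitrarily large and $p>n$.

The example is given in the APPENDIX. The proofs of the theorems do not use it.

## 5 DISCUSSION AND FUTURE WORK

The parametrization $\beta_k=D_k^\top\gamma_k$ was introduced to reduce the dimension of each regression. Through (1), it also controls the linearization error. The smallest positive eigenvalue and the alignment constant serve only to turn the gradient bound (5) into the residual bound (6). The original derivation of the rate converts the residual bound back into a gradient bound, and this round trip costs the factor $\kappa^*/\alpha^2$.

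Like the original theorems, ours concern the full-batch, single-output iteration. Extending the argument to mini-batches would require control of the loss on observations outside the current batch.

## 6 APPENDIX

**Proof of Theorem 1.** Drop the subscript $k$. Put $M=\sqrt nL_g/2$ and $r=g(\theta+\beta)-g(\theta)-D\beta$. By Assumption 1.1, each coordinate of $r$ has absolute value at most $\int_0^1L_gt\|\beta\|^2\,dt$, so $\|r\|\le M\|\beta\|^2$. Since $K\succeq0$, we have $\|\gamma\|\le\|R\|/(nc)$, so (4) gives $M\|\gamma\|\le\frac14$.

The update (2) says that

$$R=nc\,\gamma+D\beta,\qquad R_{k+1}=nc\,\gamma-r,\qquad \langle\gamma,D\beta\rangle=\|\beta\|^2. \tag{10}$$

By Cauchy–Schwarz,

$$\|r\|\le M\langle\gamma,D\beta\rangle\le\tfrac14\|D\beta\|,\qquad |\langle\gamma,r\rangle|\le\tfrac14\|\beta\|^2. \tag{11}$$

Expanding the squared norms of the two residuals in (10) now gives

$$\|R\|^2-\|R_{k+1}\|^2=2nc\big(\|\beta\|^2+\langle\gamma,r\rangle\big)+\big(\|D\beta\|^2-\|r\|^2\big)\ge\tfrac32\,nc\,\|\beta\|^2. \tag{12}$$

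Also by (10), $-\nabla L_n(\theta)=c\beta+D^\top D\beta/n$, which has norm at most $\frac32c\|\beta\|$ by (4). Dividing (12) by $2n$, we obtain

$$L_n(\theta)-L_n(\theta_{k+1})\ge\tfrac34\,c\,\|\beta\|^2\ge\frac{\|\nabla L_n(\theta)\|^2}{3c},$$

which is (5). Inequality (6) follows because

$$n^2\|\nabla L_n(\theta)\|^2=R^\top KR\ge\lambda^+_{\min}(K)\|PR\|^2\ge\alpha^2\lambda^+_{\min}(K)\|R\|^2. \qquad\square$$

**Proof of Theorem 2.** Summing (5) and using $c_k\le c_{\max}$ gives

$$\sum_{k<T}\|\nabla L_n(\theta_k)\|^2\le3c_{\max}\big(L_n(\theta_0)-L_n^*\big).$$

The smallest of the $T$ terms is at most their mean. $\square$

**Remark 1 (Weakest Reading of "$\gg$").** Suppose the second condition in (4) is relaxed to $nc\ge\lambda_{\max}(K)$. Put $u=nc\|\beta\|^2$ and $v=\|D\beta\|^2$, so that $v\le u$. By (11) and the identity in (12),

$$\|R\|^2-\|R_{k+1}\|^2\ge\tfrac32u+\tfrac{15}{16}v\ge\tfrac12(u+3v).$$

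Moreover, $\|D^\top R\|^2=\|nc\beta+D^\top D\beta\|^2\le nc\,(u+3v)$. Hence (5)–(7) hold with $4$ in place of $3$. This still implies (8) and (9) with $a=\alpha^2$.

**Remark 2 (Sharp Threshold for Descent).** Assume only Assumption 1.1 and $\eta:=L_g\|R_k\|/(2\sqrt n\,c_k)\le1$. Then (11) holds with $\eta$ in place of $\frac14$, and the identity in (12) gives

$$L_n(\theta_k)-L_n(\theta_{k+1})\ge\Big(c_k-\frac{L_g\|R_k\|}{2\sqrt n}\Big)\|\beta_k\|^2 .$$

The factor $\frac12$ in this threshold cannot be lowered. Take $n=p=1$, $Y=0$ and $g(\theta)=1+\theta^2/2$, so that $L_g=1$. As $\theta_0\to0$, we have $\|R_0\|\to1$ and $\theta_1/\theta_0\to1-1/c_0$. For any fixed $c_0<\frac12$, the loss therefore increases when $\theta_0\ne0$ is small.

**Proof of Proposition 1.** Take $n=2$, $p=1$, $Y=0$ and $c_k=c_{\max}=N/2$. Let $g$ trace a half-line followed by a circle:

$$g(\theta)=(\theta,0)\quad(\theta\le1),\qquad g(1+s)=(1+\sin s,\;1-\cos s)\quad(s\ge0).$$

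The derivative $g'$ is a 1-Lipschitz unit vector. We may therefore take $L_g=\lambda^*_{\min}=\lambda^*_{\max}=1$ and $L_n^*=L_n(0)=0$.

Put $q=\langle g,g'\rangle$. Then $L_n'=q/2$ and $\|P_kR_k\|=|q(\theta_k)|$. Explicitly, $q(\theta)=\theta$ for $\theta\le1$, and $q(1+s)=\cos s+\sin s$ for $s\ge0$. The ratio $q/\|g\|$ is continuous on $(0,1+3\pi/4]$, equals $1$ on $(0,1]$, and vanishes at the right endpoint. Let $\theta_0\in(1,4)$ be the first point where it equals $\alpha$. On $(0,\theta_0]$, the function $q$ is concave, $\|g\|$ is increasing, and

$$0<\alpha\|g(\theta)\|\le q(\theta)\le\|g(\theta)\|\le\theta. \tag{13}$$

*The hypotheses hold.* The update is $\theta_{k+1}=\theta_k-q(\theta_k)/(N+1)$. By (13) and induction,

$$(1+1/N)^{-k}\,\theta_0\le\theta_k\le\theta_0. \tag{14}$$

Thus Assumption 1.3 holds at every step, with equality at $k=0$. Also $\|R_k\|<4$, so the first condition in (3) follows from $N\ge12/\alpha^2$. Finally, $nc_k/\lambda_{\max}(K_k)=N$.

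*The printed descent bound fails.* Write $\rho=\|R_0\|$, so that $q(\theta_0)=\alpha\rho$. The first step has length at most $\alpha\rho/N$, and $L_n'\le\rho/2$ along it. The loss therefore falls by at most $\alpha\rho^2/(2N)$. With $a=\alpha^{-2}$, inequality (8) requires a fall of $\rho^2/(8\alpha^2N)$, which is larger because $4\alpha^3<1$.

*The printed rate fails.* Take $T=3N$. For $k<T$, (14) gives $\theta_k\ge e^{-3}\theta_0\ge\alpha\theta_0$. Since $\alpha\theta_0<1$, we have $q(\alpha\theta_0)=\alpha\theta_0\ge\alpha\rho=q(\theta_0)$. By concavity, $q\ge\alpha\rho$ on $[\alpha\theta_0,\theta_0]$. The left side of (9) is therefore at least $\alpha^2\rho^2/4$. With $a=\alpha^{-2}$, its right side is

$$\frac{4\alpha^2(N/2)(\rho^2/4)}{3N}=\frac{\alpha^2\rho^2}{6}.$$

*Larger $n$ and $p$.* Repeating both observations $m$ times multiplies $n$, $\|R_k\|^2$ and the positive eigenvalue of $K_k$ by $m$. The iterates, the conditions (3), and both sides of (8) and (9) are unchanged. Appending unused parameters then gives $p>n$. $\square$
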